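\documentclass[pre,twocolumn,showkeys,floatfix]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Work}{\langle W\rangle}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{Identifying Generic Minimal Maxwellian Ratchets from Their Tapes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The entropy rates of an information ratchet's input and output tapes bound its work. We ask whether the tapes determine the work. For finite, detailed-balanced ratchets reading a biased coin, we show that almost every $n$-state ratchet is, up to relabeling, the only one with at most $n$ states that has its input-output statistics. Its transition probabilities, energy levels, and work follow by linear algebra from the exact statistics of $2n-1$ consecutive cells. For $n\geq3$, the output statistics alone at $4n-2$ input biases also identify almost every ratchet in this sense. Among ratchets with positive transition probabilities and no linearly redundant states, we characterize those that input-output statistics fail to identify. Both the genericity and the size restriction are needed: we give a two-state engine and a two-state dud with identical tape statistics, and show that extra hidden states can raise or lower the work. Two results need no size restriction. A generic ratchet's energy gaps interlace those of every finite ratchet that imitates it, and almost no stochastic transducer with two or more states is imitated exactly by any finite detailed-balanced ratchet.
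\end{abstract}

\keywords{Maxwell's Demon, detailed balance, transducer, identifiability, thermodynamic inference}

\maketitle

\section{Introduction}

An autonomous Maxwellian Demon leaves a record. In the model of Mandal and Jarzynski \cite{MJ}, a small device moves along a tape of bits, draws heat from a single bath, and pays for the work it delivers by altering the tape. Boyd, Mandal, and Crutchfield \cite{BMC} treated such a ratchet as a communication channel with hidden states. They proved that its average work per bit obeys
\begin{align}
\Work \leq k_\text{B}T\ln 2\,\Delta h_\mu~,
\label{eq:IPSL}
\end{align}
where $\Delta h_\mu$ is the entropy rate of the output minus that of the input. They then sorted ratchets into engines ($\Work>0$), erasers ($\Delta h_\mu<0$), and duds (neither).

The two sides of Eq.~(\ref{eq:IPSL}) are obtained very differently. The right side is a property of the tapes. The left side is computed from the ratchet's internal transition matrix. Later work gave a general work formula \cite{BMC2}, further bounds \cite{BMC3,Merhav17,Merhav26}, and methods for the entropy rates of general ratchets \cite{Jurgens}, but the division remained: tapes give inequalities, and equalities require the mechanism. This raises a question that, to our knowledge, has not been asked. Can one who sees only the tapes tell how much work the ratchet did, and so whether it is an engine?

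Three lines of research suggest not. (i) Hidden Markov models with unconstrained transitions are identifiable at best up to a continuous family of similarity transformations \cite{Blackwell,Ito}, a familiar obstacle in ion-channel kinetics \cite{Kienker,Siekmann}. (ii) The standard generic identifiability theorems \cite{Petrie,Allman} assume that, given the present state, the output and the next state are independent. A ratchet makes a joint transition and has no such factorization. (iii) Thermodynamic inference from partial observations generally yields bounds on dissipation \cite{Roldan,Skinner,Aznagulov}. Ehrich \cite{Ehrich} recovers the exact dissipation for unicyclic networks, but shows that in general a range of values remains, even with perfect statistics and a known number of hidden states.

We show that for generic ratchets the answer is nevertheless yes, provided one considers no more states than the data require. The reason is that a ratchet has two energy landscapes over the same hidden states, one for each value of the bit it holds. Detailed balance turns each landscape into a quadratic form that can be computed from the tapes. A single form would leave the states undetermined up to a rotation. Two forms generically have just one common set of principal axes, and these axes are the ratchet's states.

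We first set up the model and derive an exact formula for the work in terms of tape statistics. We then show that varying the input bias can replace recording the input. Finally, we examine exceptional ratchets and ratchets with extra states. The longer proofs are in the appendices.

\section{Ratchets and Their Tapes}

At step $N$ the device is in state $X_N$, reads bit $Y_N$, writes bit $Y'_N$, and moves to state $X_{N+1}$. An $n$-state \emph{transducer} consists of four nonnegative $n\times n$ matrices:
\begin{align}
(M_{yy'})_{xx'} = \Pr(x\otimes y\to x'\otimes y')~.
\end{align}
These are the blocks of a $2n\times2n$ matrix $M$ whose rows sum to one. We assume throughout that $\sum_{y,y'}M_{yy'}$ is irreducible.

A \emph{ratchet} is a transducer that obeys detailed balance for some finite energies $E(x,y)$. These include the energy of the weight, and we measure energy and work in units of $k_\text{B}T$. With $D_y=\diag(e^{-E(x,y)})$, detailed balance reads:
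\begin{align}
D_yM_{yy'} = M_{y'y}^\top D_{y'}~.
\label{eq:DB}
\end{align}
The \emph{gap} of state $x$ is $g(x)=E(x,1)-E(x,0)$.

As in Ref.~\cite{BMC}, the input is a coin, with $\Pr(Y_N=0)=b_0=b$, $b_1=1-b$, and $0<b<1$. The output is generated by the matrices
\begin{align}
T_{y'} = b_0M_{0y'}+b_1M_{1y'}~,
\label{eq:T}
\end{align}
and $T_0+T_1$ has a unique stationary row vector $\rho$. In the steady state, the work equals the mean energy drawn from the bath during an interaction, $\langle E(X_{N+1},Y'_N)-E(X_N,Y_N)\rangle$ \cite{BMC2}. Writing $E(x,y)=E(x,0)+yg(x)$ and using stationarity gives:
\begin{align}
\Work = \rho\,(T_1-b_1I)\,g~.
\label{eq:Work}
\end{align}

For a word $w=(y_0y'_0)\ldots(y_{\ell-1}y'_{\ell-1})$ of input-output pairs, let $M_w$ be the corresponding product of blocks, and let $\one$ be the column of ones. The probability of the outputs in $w$, given the inputs in $w$, is:
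\begin{align}
C(w)=\rho M_w\one~.
\end{align}
We call $C$ the \emph{tape statistics}. By ergodicity, one infinite run determines it almost surely. Two transducers with the same $C$ are \emph{twins}.

Call the triple $(\rho,\{M_{yy'}\},\one)$ \emph{minimal} if the rows $\rho M_w$ span $\mathbb{R}^n$ and so do the columns $M_w\one$. We use the following standard facts \cite{Schutz,Carlyle,Berstel}. They hold for any triple of a row, finitely many square matrices, and a column, regardless of signs.

\begin{lemma}
\label{lem:Real}
(a) In dimension $n$, both spans are attained by words of length less than $n$. Triples of dimensions $n$ and $m$ that agree on words of length less than $n+m$ agree on all words.

(b) Let $\mathcal V$ be the span of the $M_w\one$, and let $\mathcal K=\{f\in\mathcal V:\rho M_wf=0\text{ for all }w\}$. Both are invariant, and the induced triple on $\mathcal V/\mathcal K$ is minimal with the same $C$.

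(c) A triple's dimension is at least the rank of the infinite matrix $[C(uv)]_{u,v}$, with equality exactly when the triple is minimal. Minimal triples with the same $C$ are related by a unique change of basis.
\end{lemma}

We call the rank in (c) the rank of $C$. If it is $n$, choose words $u_i$ and $v_j$, $1\leq i,j\leq n$, of length less than $n$ such that $H=[C(u_iv_j)]$ is invertible. Define:
\begin{align}
\widehat M_{yy'} &= H^{-1}\big[C(u_i\,(yy')\,v_j)\big]~,\nonumber\\
\widehat\rho &= [C(v_j)]~,\qquad \widehat\one = H^{-1}[C(u_i)]~.
\label{eq:Hat}
\end{align}
This is the usual spectral reconstruction \cite{Carlyle,Hsu}, and it uses windows of at most $2n-1$ cells. For any minimal triple with statistics $C$, let $F$ have columns $M_{v_j}\one$. Then $H$ is the matrix with rows $\rho M_{u_i}$ times $F$, and so:
\begin{align}
\widehat M_{yy'}=F^{-1}M_{yy'}F,\quad \widehat\rho=\rho F,\quad \widehat\one=F^{-1}\one~.
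\label{eq:Gauge}
\end{align}
The matrix $F$ is unknown. Since energies are logarithms of ratios of individual entries of $M$, Eq.~(\ref{eq:Gauge}) does not yet give the work.

\section{Energetics from Statistics}

Equation~(\ref{eq:DB}) keeps its form under a change of basis, except that the $D_y$ cease to be diagonal. This leads to the \emph{balance equations}:
\begin{align}
G_y\widehat M_{yy'}=\widehat M_{y'y}^\top G_{y'}~,\qquad G_y=G_y^\top~.
\label{eq:Balance}
\end{align}
They are linear in the unknown pair $(G_0,G_1)$, and their coefficients come from the tapes. Call a ratchet \emph{rigid} if the balance equations for its own blocks $M_{yy'}$ have no solutions other than multiples of $(D_0,D_1)$.

\begin{theorem}
\label{thm:Main}
For a minimal, rigid $n$-state ratchet, Eq.~(\ref{eq:Balance}) has a nonzero solution, unique up to scale. The eigenvalues of $\Gamma=\ln(G_1^{-1}G_0)$ are the gaps, and
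\begin{align}
\Work=\widehat\rho\,\big(b_0\widehat M_{01}+b_1\widehat M_{11}-b_1I\big)\,\Gamma\,\widehat\one~.
\label{eq:TapeWork}
\end{align}
Every twin ratchet with at most $n$ states does the same work.

Suppose also that the gaps are distinct. Let $S$ have columns $\Pi_x\widehat\one$, where the $\Pi_x$ are the spectral projectors of $\Gamma$. Then, up to relabeling states,
\begin{align}
M_{yy'}=S^{-1}\widehat M_{yy'}S~,\qquad D_y\propto S^\top G_yS~,
\label{eq:Recover}
\end{align}
with one constant of proportionality for both $y$. Every twin ratchet with at most $n$ states is a relabeling of this one.
\end{theorem}

\begin{proof}
By Eq.~(\ref{eq:Gauge}), the map $G_y\mapsto F^\top G_yF$ is a bijection from solutions for $M$ to solutions for $\widehat M$. Rigidity gives $G_y=cF^\top D_yF$ with $c\neq0$. Hence $G_1^{-1}G_0=F^{-1}\diag(e^g)F$ and $\Gamma=F^{-1}\diag(g)F$. Substitution turns Eq.~(\ref{eq:TapeWork}) into Eq.~(\ref{eq:Work}).

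With distinct gaps, $\Pi_x=F^{-1}e_xe_x^\top F$, where $e_x$ is a coordinate vector. Thus $\Pi_x\widehat\one=F^{-1}e_x$ and $S=F^{-1}$, which gives Eq.~(\ref{eq:Recover}).

By Lemma~\ref{lem:Real}(c), a twin with at most $n$ states is minimal and is similar to the same $\widehat M$. It is therefore rigid too, and the same formulas compute its work and its matrices.
\end{proof}

Since $\Delta h_\mu$ is already a property of the tapes, Eq.~(\ref{eq:TapeWork}) decides among engine, eraser, and dud. It remains to see how often the hypotheses hold.

Call a ratchet \emph{positive} if all entries of $M$ are positive. Positive ratchets are parametrized by their equilibrium fluxes $\Phi_{zz'}=e^{-E(z)}M_{zz'}$ between joint states $z=x\otimes y$. Here $\Phi$ is any symmetric $2n\times2n$ matrix with positive entries, taken up to scale, so there are $2n^2+n-1$ parameters. ``Almost every ratchet'' refers to Lebesgue measure on them.

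\begin{theorem}
\label{thm:Generic}
(a) For each $n$, almost every $n$-state ratchet is minimal and rigid and has distinct gaps.

(b) A positive, minimal $n$-state ratchet that is not rigid, or has two equal gaps, has a continuum of distinct $n$-state twin ratchets.
\end{theorem}

Appendix~\ref{app:Generic} gives the proof. Thus, for positive minimal ratchets, rigidity together with distinct gaps is necessary and sufficient for identification. Moreover, once a null set is removed at each size, ratchets that differ by more than relabeling have different tape statistics, whatever their sizes.

Part (a) also covers ratchets generated by rate equations \cite{MJ,Stopnitzky}. For fixed $\tau>0$, the map $R\mapsto e^{\tau R}$ takes detailed-balanced rate matrices with all rates positive onto an open set of positive ratchets. Its inverse, $\tau^{-1}\ln M$, is smooth, so the exceptional rate matrices are again a null set.

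Models built by hand are usually sparse. The next criterion, also proved in App.~\ref{app:Generic}, covers those of Refs.~\cite{MJ,BMC}.

\begin{lemma}
\label{lem:Path}
Suppose the allowed transitions between distinct joint states form a path that visits all the $x\otimes0$ and then all the $x\otimes1$. Then the ratchet is rigid. The same holds if $M=e^{\tau R}$ and the transitions of the detailed-balanced rate matrix $R$ form such a path.
\end{lemma}

For example, the ratchet of Ref.~\cite{BMC} is the path $A\otimes0$, $B\otimes0$, $A\otimes1$, $B\otimes1$. Its forward probabilities are $1,p,1-q$ and its backward probabilities are $1-p,q,1$. For $0<p,q<1$ it is rigid. It is minimal because $M_{01}=pe_Be_A^\top$ and $M_{10}=qe_Ae_B^\top$ generate all $2\times2$ matrices. Its gaps,
\begin{align}
g(A)=\ln\frac{q(1-p)}{p}~,\qquad g(B)=\ln\frac{q}{p(1-q)}~,
\label{eq:BMCGaps}
\end{align}
are distinct. So its tapes single it out among all two-state ratchets, with no prior knowledge of which transitions are allowed.

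\section{Output Information}

So far, each output bit was paired with the input bit it replaced. Equation~(\ref{eq:IPSL}) asks for less: only the bias and the distribution of the output process. That information also suffices generically, if the bias can be varied.

\begin{theorem}
\label{thm:Output}
(a) For $n\geq3$, almost every $n$-state ratchet has the following property. Any ratchet with at most $n$ states that writes the same output process at each of $4n-2$ distinct biases is a relabeling of it.

(b) For $n\geq2$ and any two biases, almost every $n$-state ratchet shares both output processes with a continuum of other $n$-state ratchets.
\end{theorem}

The difficulty in (a) is that each bias brings its own unknown change of basis. Appendix~\ref{app:Output} shows that these changes of basis form a rational function of $b$ with no poles, even at complex or infinite bias. It is therefore constant, and Theorem~\ref{thm:Main} applies.

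\section{Hidden Functionality}

Theorem~\ref{thm:Main} assumes rigidity and limits the size of the competing ratchets. We now show that each assumption matters for the work, and then find what can be said without them.

First, rigidity. Take positive probability vectors $\pi\neq s$ on two states, put $f=s/\pi$, and choose $\kappa>0$ with $\kappa f^2<1$. Define $M_{11}=0$ and:
\begin{align}
(M_{00})_{xx'}&=\big(1-\kappa f(x)f(x')\big)\pi(x')~,\nonumber\\
(M_{01})_{xx'}&=\kappa f(x)f(x')\pi(x')~,\\
(M_{10})_{xx'}&=f(x')\pi(x')~.\nonumber
\end{align}
Detailed balance holds with $D_0=\diag(\pi)$ and $D_1=\kappa\diag(s)$, and $\rho=b_0\pi+b_1s$. The ratchet is minimal, since $\one$ and $M_{01}\one=\kappa f$ are independent, as are $\rho$ and $\rho M_{10}=s$.

When $C(w)$ is expanded, each hidden state is summed against $\pi$ times $1$, $f$, or $f^2$. The first two sums equal one. So the tapes depend on $\pi$ and $s$ only through $\chi=\sum_x\pi(x)f(x)^2$. The work does not. With $r=\Pr(Y'_N=1)=b_0\kappa(b_0+b_1\chi)$, we have $\rho T_1=rs$ and $g=-\ln(\kappa f)$, so Eq.~(\ref{eq:Work}) gives:
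\begin{align}
\Work={}&(r-b_1)\ln(1/\kappa)-(r-b_1^2)\KL(s\|\pi)\nonumber\\
&-b_0b_1\KL(\pi\|s)~,
\end{align}
with relative entropies in nats. Set $\kappa=1/7$ and $b=0.9$. The following two ratchets both have $\chi=25/16$:
\begin{align*}
\pi=(\tfrac15,\tfrac45),\ s=(\tfrac12,\tfrac12):&\quad \Work\approx+0.0243~,\\
\pi=(\tfrac12,\tfrac12),\ s=(\tfrac78,\tfrac18):&\quad \Work\approx-0.0073~.
\end{align*}
The first is an engine, so their common $\Delta h_\mu$ is positive by Eq.~(\ref{eq:IPSL}). The second is therefore a dud. No observation of the tapes tells them apart.

Second, size. One might expect extra hidden states only to waste work, so that Eq.~(\ref{eq:TapeWork}) would remain an upper bound. This is false, as App.~\ref{app:Twins} shows.

\begin{proposition}
\label{prop:Larger}
Fix the bias. (a) Every $n$-state ratchet has $2n$-state twin ratchets attaining every smaller value of the work. (b) There is a nonempty open set of positive two-state ratchets, each of which has a three-state twin ratchet doing strictly more work.
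\end{proposition}

Extra states cannot, however, hide detailed balance or narrow the range of the gaps.

\begin{theorem}
\label{thm:Interlace}
Let any $m$-state ratchet, with gaps $g_1\leq\dots\leq g_m$, have tape statistics of rank $n$. Then Eq.~(\ref{eq:Balance}) has a positive definite solution for which the eigenvalues $\gamma_1\leq\dots\leq\gamma_n$ of $\ln(G_1^{-1}G_0)$ satisfy:
\begin{align}
g_k\leq\gamma_k\leq g_{k+m-n}~,\qquad 1\leq k\leq n~.
\label{eq:Interlace}
\end{align}
If the ratchet is a twin of a minimal, rigid ratchet, the $\gamma_k$ are the gaps of the latter.
\end{theorem}

\begin{corollary}
\label{cor:None}
For $n\geq2$, Lebesgue-almost every $n$-state transducer has no twin that is a ratchet, of any finite size.
\end{corollary}

Appendix~\ref{app:Interlace} proves both. They bear on the design problem in App.~B of Ref.~\cite{BMC}, that of supplying an abstract transducer with energies. By the corollary, this is almost never possible exactly, however many hidden states are added.

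That appendix also observes that its single-weight model needs a nonzero ratchet-bit interaction energy. By Eqs.~(\ref{eq:BMCGaps}) and (\ref{eq:Interlace}), every finite ratchet with the same tapes has two gaps that differ by at least $-\ln[(1-p)(1-q)]$. In particular, no finite ratchet with a state-independent gap, as in Ref.~\cite{MJ}, can imitate it.

\section*{Conclusion}

For a generic ratchet, the tapes determine the smallest detailed-balanced mechanism that could have written them. Equation~(\ref{eq:TapeWork}) gives that mechanism's work exactly, where the Second Law gives a bound. What makes this possible is that the tape switches one set of hidden states between two energy landscapes.

Our results concern exact statistics, and we have not estimated how much tape a given accuracy requires. Theorem~\ref{thm:Output}(a) leaves out $n=2$. For $n\geq3$, we have shown only that the number of biases needed lies between $3$ and $4n-2$. Finally, Proposition~\ref{prop:Larger} raises a problem that we leave open: to find the greatest work attainable by ratchets of any size with given tape statistics.

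\appendix

\section{Derivation of Lemma~\ref{lem:Path} and Theorem~\ref{thm:Generic}}
\label{app:Generic}

Let $(G_0,G_1)$ solve the balance equations for $M$, and write $G=G_0\oplus G_1$ and $D=D_0\oplus D_1$. Then $GM=M^\top G$ and $DM=M^\top D$, so $J=D^{-1}G$ commutes with $M$. Being block diagonal, $J$ also commutes with the projector $P$ onto the joint states with $y=0$. Rigidity says that every such $J$ is scalar.

\emph{Paths.} Number the joint states along the path, and let $z$ be the last one with $y=0$. Then $PM(I-P)MP$ is a positive multiple of $e_ze_z^\top$. Since $J$ commutes with it, $Je_z=ce_z$ for some $c$. The space $\ker(J-cI)$ is invariant under $M$ and $P$, so it contains $(I-P)Me_z$, a nonzero multiple of $e_{z+1}$. Applying the tridiagonal matrix $M$ repeatedly, outward from $z$ and $z+1$, shows that it contains every coordinate vector. Hence $J=cI$.

If $M=e^{\tau R}$, then $R$ is diagonalizable with real spectrum and so is a polynomial in $M$. Thus $J$ commutes with $R$, and the same argument applies to $R$. This proves Lemma~\ref{lem:Path}.

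\emph{Part (a).} The case $n=1$ is immediate, so let $n\geq2$. Let $L$ be the symmetric $n\times n$ matrix with $L_{i,i+1}=L_{i+1,i}=1$, no other off-diagonal entries, and zero row sums. Put $d=e_1-e_2$ and $L'=L-dd^\top$, which doubles the first link. Define a \emph{test ratchet}:
\begin{align}
M_{00}&=I+\tfrac14(L-e_ne_n^\top), & M_{01}&=\tfrac14e_ne_1^\top,\nonumber\\
M_{11}&=I+\tfrac14(L'-e_1e_1^\top), & M_{10}&=\tfrac14e_1e_n^\top.
\label{eq:Test}
\end{align}
Its matrix $M$ is symmetric and stochastic, so we may take $\Phi=M$.

The entries of $M$ are rational functions of $\Phi$. A polynomial in these entries that is nonzero at the test ratchet is thus a nonzero rational function of $\Phi$, and is nonzero for almost every ratchet. We apply this twice.

The test ratchet is rigid by Lemma~\ref{lem:Path}. For any ratchet, the balance equations have $n(n+1)$ unknowns and a nonzero solution. Rigidity is therefore the nonvanishing of some minor of order $n(n+1)-1$, and holds almost everywhere.

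In the test ratchet, $e_1$ and $e_n$ are cyclic vectors for the symmetric tridiagonal matrix $M_{00}$. So the $n^2$ matrices
\begin{align}
M_{00}^jM_{01}M_{00}^k~,\qquad 0\leq j,k<n~,
\label{eq:Span}
\end{align}
form a basis of all $n\times n$ matrices. This is the nonvanishing of a determinant, so it holds almost everywhere. It implies minimality, since $\rho$ and $\one$ are nonzero.

Lastly, $e^{g(x)}$ is a ratio of two row sums of $\Phi$, and the row sums can be varied independently through the diagonal. So the gaps are almost always distinct.

\emph{Part (b).} Suppose $(G_0,G_1)$ is a positive definite solution for $M$, and $U$ is a matrix near $I$ that makes both $U^\top G_yU$ diagonal. Put $S=U\diag(U^{-1}\one)$. Then $S$ is near $I$ and $S\one=\one$. The blocks $M'_{yy'}=S^{-1}M_{yy'}S$ are positive and correctly normalized, and they satisfy Eq.~(\ref{eq:DB}) with the positive diagonal matrices $S^\top G_yS$. Their stationary vector is $\rho S$. Hence $M'$ is a twin ratchet.

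Different $S$ give different $M'$, because $SM'_w\one=M_w\one$ and the $M'_w\one$ span. It therefore suffices to find a continuous family of such matrices $U(t)$, with $U(0)=I$ and $U(t)$ not diagonal for small $t>0$.

If $g(x)=g(x')$ with $x\neq x'$, let $O(t)$ be the rotation by angle $t$ in the $(x,x')$ plane. Take $G_y=D_y$ and $U=D_0^{-1/2}O(t)D_0^{1/2}$. Since $U$ commutes with $\diag(g)$, we have $U^\top D_yU=D_y$ for both $y$.

Otherwise the gaps are distinct, and there is a solution $Q=Q_0\oplus Q_1$ not proportional to $D$. It is not diagonal, since a diagonal matrix commuting with the positive matrix $M$ is scalar. Take $G_y=D_y+tQ_y$. For small $t$ these are positive definite and $G_1^{-1}G_0$ has simple eigenvalues. Its eigenvectors form a continuous matrix $U(t)$, with $U(0)=I$, and they diagonalize both forms. For $t\neq0$ the $G_y$ are not both diagonal, so $U(t)$ is not diagonal. \qed

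\section{Derivation of Theorem~\ref{thm:Output}}
\label{app:Output}

Here $w$ is a word of output bits, and $T_w$ is the corresponding product of the matrices in Eq.~(\ref{eq:T}). We first show that, for $n\geq3$, almost every ratchet has two properties:
\begin{enumerate}
\item[(P1)] For all but finitely many $b\in(0,1)$, the triple $(\rho,\{T_0,T_1\},\one)$ is minimal.
\item[(P2)] For every complex pair $(b_0,b_1)\neq(0,0)$, the vectors $T_w\one$ span $\mathbb C^n$.
\end{enumerate}

The determinant that tests whether the matrices $T_0^jT_1T_0^k$, $0\leq j,k<n$, form a basis is a polynomial in $b$. At $b=1$ these are the matrices of Eq.~(\ref{eq:Span}). So the polynomial is nonzero for almost every ratchet, which gives (P1), also for $n=2$.

Property (P2) fails exactly when the $n\times n$ minors of the matrix with columns $T_w\one$, $|w|<n$, have a common nonzero root. These minors are homogeneous in $(b_0,b_1)$. By the main theorem of elimination theory, the matrices $M$ for which they have a common nonzero root form an algebraic set. It is therefore enough to verify (P2) for the test ratchet.

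For Eq.~(\ref{eq:Test}), with $a=b_0e_n-b_1e_1$, we have:
\begin{align}
T_0&=b_0I+\tfrac14(b_0L-ae_n^\top)~,\nonumber\\
T_1&=b_1I+\tfrac14(b_1L'+ae_1^\top)~.
\end{align}
Let $\mathcal V$ be the span of the $T_w\one$. It contains $\one$ and $a=4(T_1-b_1I)\one$, and so it is invariant under $b_0L$ and $b_1L'$. If $b_1=0$, it contains $e_n$, which is cyclic for $L$. If $b_0=0$, it contains $e_1$, which is cyclic for $L'$.

Otherwise $\mathcal V$ is invariant under $L$ and under $L-L'=dd^\top$. For $0\leq k\leq n-2$, the entries of $L^kd$ sum to zero and the last nonzero entry is in position $k+2$. These vectors thus span the zero-sum hyperplane. Since $n\geq3$, the nonzero vector $a$ has a zero entry and is not a multiple of $\one$. Hence $d^\top L^ka\neq0$ for some $k$, and applying $dd^\top$ to $L^ka$ shows that $d\in\mathcal V$. So $\mathcal V$ contains the hyperplane as well as $\one$. This proves (P2).

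\emph{Part (a).} Take a ratchet with (P1), (P2), and the properties in Theorem~\ref{thm:Generic}(a). Mark the competing ratchet's matrices with primes.

A stationary vector is proportional to the vector of diagonal cofactors of $I-T_0-T_1$. These are polynomials in $b$ of degree at most $n-1$, positive on $(0,1)$. For either ratchet, the probability of an output word of length at most $2n-1$ is thus a ratio of polynomials of degrees at most $3n-2$ and $n-1$. Equating the two probabilities and clearing denominators gives a polynomial equation of degree at most $4n-3$. It has $4n-2$ roots, so it holds identically. By Lemma~\ref{lem:Real}(a), the output processes agree at every $b\in(0,1)$.

By (P1) and Lemma~\ref{lem:Real}(c), the competitor has $n$ states, and for all but finitely many $b\in(0,1)$ there is an invertible $S(b)$ with $ST_{y'}=T'_{y'}S$ and $S\one=\one$. Consequently:
\begin{align}
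S(b)\,T_w(b)\one=T'_w(b)\one\quad\text{for all }w~.
\label{eq:Intertwine}
\end{align}
Given $n$ words, let $F(b)$ and $F'(b)$ have columns $T_w\one$ and $T'_w\one$. Whenever $\det F$ is not identically zero, $S=F'F^{-1}$. So $S$ extends to a rational function of $b$, and Eq.~(\ref{eq:Intertwine}) holds as an identity of rational functions.

At any complex $b$, (P2) supplies $n$ words for which $F(b)$ is invertible. Hence $S$ has no finite pole. As $b\to\infty$, divide the column for $w$ in both $F$ and $F'$ by $b^{|w|}$, which leaves $F'F^{-1}$ unchanged. The columns converge to their values at $(b_0,b_1)=(1,-1)$, where (P2) again supplies an invertible $F$. So $S$ is a bounded polynomial, and is constant.

Comparing coefficients of $b$ in $ST_{y'}=T'_{y'}S$ now gives $SM_{yy'}=M'_{yy'}S$ for all $y$ and $y'$. Also $S\one=\one$, and $\rho'S=\rho$ by uniqueness of the stationary vector. The ratchets are twins, and Theorem~\ref{thm:Main} completes the proof.

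\emph{Part (b).} Positive pairs $(T_0,T_1)$ with stochastic sum have $2n^2-n$ parameters. Minimal pairs are dense among them, since by (P1) the relevant minors are not identically zero. Near a minimal pair, conjugation by matrices $S$ with $S\one=\one$ acts freely and gives an $(n^2-n)$-dimensional family with the same output process. So the map from pairs to probabilities of words of length at most $2n-1$ has Jacobian rank at most $n^2$ on a dense set, and hence everywhere.

The map from positive ratchets to these probabilities at two biases therefore has rank at most $2n^2$. Being rational, it attains its maximal rank on an open set of full measure. By the constant rank theorem, its fibers there have dimension at least $(2n^2+n-1)-2n^2=n-1\geq1$. By Lemma~\ref{lem:Real}(a), all ratchets in a fiber write the same two output processes. \qed

\section{Designing Larger Twins}
\label{app:Twins}

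Here we prove Proposition~\ref{prop:Larger}.

\emph{Part (a).} Attach a binary variable $\xi$ that does not influence the original ratchet. Whenever $y'$ is written, redraw $\xi$ from $\nu_{y'}$, where $\nu_0=(1-\delta,\delta)$ and $\nu_1=(\delta,1-\delta)$. The tapes are unchanged, and detailed balance holds with energies $E(x,y)-\ln\nu_y(\xi)$. Since the next input is independent of $\xi$, the work changes by:
\begin{align}
&-\sum_{y,y'}b_y\Pr(Y'_N=y')\KL(\nu_{y'}\|\nu_y)\nonumber\\
&\quad=-\big(b_0r+b_1(1-r)\big)(1-2\delta)\ln\frac{1-\delta}{\delta}~,
\end{align}
where $r=\Pr(Y'_N=1)$. As $\delta$ ranges over $(0,1/2)$, this takes every negative value.

\emph{Part (b).} Take a positive two-state ratchet with distinct gaps. Put $\pi_x=e^{-E(x,0)}$ and $t_x=e^{-g(x)}$. By interpolation, there are unique functions $B_{yy'}(t,t')$, affine in each argument, such that:
\begin{align}
(M_{yy'})_{xx'}=t_x^{-y}\,B_{yy'}(t_x,t_{x'})\,\pi_{x'}~.
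\label{eq:Biaffine}
\end{align}
Detailed balance and normalization become the identities $B_{yy'}(t,t')=B_{y'y}(t',t)$ and $\sum_{x',y'}B_{yy'}(t,t_{x'})\pi_{x'}=t^y$.

Add a third state with $t_3\notin\{t_1,t_2\}$ close to $t_1$ and with small weight $\tilde\pi_3>0$. Adjust the first two weights and points so as to preserve the four moments $\sum_x\pi_xt_x^k$, $k=-1,0,1,2$. The implicit function theorem permits this: in terms of the weights $\mu_x=\pi_x/t_x$, the Jacobian is a confluent Vandermonde matrix with columns rescaled by nonzero factors.

With the same $B_{yy'}$, Eq.~(\ref{eq:Biaffine}) now defines a positive three-state ratchet. In both ratchets, each $M_{yy'}$ maps row vectors of the form $\pi_x\alpha(t_x)$, with $\alpha$ affine, to vectors of that form. Both the induced map on $\alpha$ and the vector's total mass depend only on the four moments. Every two-state row vector has this form. So the stationary vectors have the same $\alpha$, the ratchets are twins, and $\rho(T_1-b_1I)$ has entries $\pi_x(c_1t_x-c_0)$ with the same constants $c_0$ and $c_1$.

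For either ratchet, Eq.~(\ref{eq:Work}) becomes:
\begin{align}
\Work=\sum_x\mu_x\psi(t_x)~,\qquad \psi(t)=t(c_0-c_1t)\ln t~.
\end{align}
If $c_0,c_1>0$, then $\psi''''=2c_0/t^3+2c_1/t^2>0$ for $t>0$. Let $\phi$ be the cubic that matches $\psi$ and $\psi'$ at the original $t_1$ and $t_2$. By the Hermite remainder formula, $\psi>\phi$ at every other $t>0$. The sum $\sum_x\mu_x\phi(t_x)$ is the same for both ratchets and equals the two-state work. The three-state work is therefore strictly larger. This is the classical error argument for Gaussian quadrature.

Finally, consider a ratchet with distinct gaps that equilibrates completely in each interaction, with Boltzmann weights normalized to sum to one. It has $\rho_x=\pi_x(1+t_x)$ and $(\rho T_1)_x=\pi_xt_x$, so $c_0=b_1$ and $c_1=b_0$. By continuity, $c_0,c_1>0$ in a neighborhood of it. \qed

\section{Derivation of Theorem~\ref{thm:Interlace} and Corollary~\ref{cor:None}}
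\label{app:Interlace}

On $\mathbb R^m$ define $\langle f,h\rangle_y=f^\top D_yh$. Detailed balance says that $\langle f,M_{yy'}h\rangle_y=\langle M_{y'y}f,h\rangle_{y'}$. Take $\mathcal V$ and $\mathcal K$ from Lemma~\ref{lem:Real}(b), and identify the induced triple on $\mathcal V/\mathcal K$ with that of Eq.~(\ref{eq:Hat}).

For a class $f\in\mathcal V/\mathcal K$, let $\sigma_yf$ be its representative that is orthogonal to $\mathcal K$ under $\langle\cdot,\cdot\rangle_y$. Define the positive definite forms:
\begin{align}
G_y(f,h)=\langle\sigma_yf,\sigma_yh\rangle_y~.
\end{align}
By orthogonality, either one of the two representatives on the right may be replaced by any other representative of its class. Hence:
\begin{align}
G_y(f,\widehat M_{yy'}h)&=\langle\sigma_yf,M_{yy'}\sigma_{y'}h\rangle_y\nonumber\\
&=\langle M_{y'y}\sigma_yf,\sigma_{y'}h\rangle_{y'}\nonumber\\
&=G_{y'}(\widehat M_{y'y}f,h)~,
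\end{align}
which is Eq.~(\ref{eq:Balance}).

The relative eigenvalues of two positive definite forms are the minimax values of their ratio. On $\mathbb R^m$ they are the $e^{g_k}$. Write $\lambda_k$ for the increasing eigenvalues before an operation and $\lambda'_k$ for those after it. By the Courant-Fischer theorem, restricting both forms to a subspace of codimension $j$ gives $\lambda_k\leq\lambda'_k\leq\lambda_{k+j}$.

The same inequalities hold for the quotient by a $j$-dimensional subspace. Indeed, the dual of a quotient form is the restriction of the dual form to the subspace's annihilator, and dualizing both forms inverts their relative eigenvalues. We have restricted to $\mathcal V$ and then taken the quotient by $\mathcal K$, losing $m-n$ dimensions in all. This gives Eq.~(\ref{eq:Interlace}). The theorem's last sentence follows from the uniqueness in Theorem~\ref{thm:Main}.

For the corollary, Eq.~(\ref{eq:Span}) is a basis for the test ratchet, and so for almost every transducer. Almost every transducer is therefore minimal. If a minimal transducer has a twin ratchet, Theorem~\ref{thm:Interlace} and Eq.~(\ref{eq:Gauge}) supply invertible $G_y$ with $M_{yy'}^\top=G_{y'}M_{y'y}G_y^{-1}$. Transposing inside a trace then gives:
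\begin{align}
&\tr(M_{00}M_{01}M_{10}M_{01}M_{11}M_{10})\nonumber\\
&\qquad=\tr(M_{00}M_{01}M_{11}M_{10}M_{01}M_{10})~,
\end{align}
a basis-independent analog of Kolmogorov's cycle condition.

This polynomial relation does not hold for all stochastic matrices. Take $M_{00}=e_1e_2^\top$, $M_{01}=e_2e_1^\top$, $M_{11}=\tfrac12e_1e_2^\top$, and $M_{10}=\tfrac12e_1e_2^\top+e_2e_1^\top$, and let any further joint states stay fixed. The two traces are $1/4$ and $0$. The relation therefore holds only on a null set. \qed

\end{document}
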